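\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\iv}[1]{\langle #1\rangle}

\title{\Large\bf The number of populations needed to represent\\
a finite sequence by expected order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every strictly increasing sequence of $n\geq3$ numbers is the sequence of
expected order statistics of $n$ independent random variables having at most
$n-2$ different distributions. The sequences that require $n-2$
distributions are characterized by explicit quadratic inequalities on their
spacings. The main tool is an inequality that no outliers can destroy: if
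$m\geq3$ of $n\geq4$ independent variables are identically distributed, then
some three consecutive expected spacings satisfy a reverse Newton
inequality, with a sharp constant depending only on $m$. For an arbitrary
strictly increasing sequence, the least number of distributions lies between
$\log_2(w+1)$ and $2w-1$, where $w$ is the number of binomial mixtures into
which the spacings must be cut. Both bounds are attained.
\end{abstract}

\section{Introduction}

This note is about the following question. Let
$\beta=(\beta_1,\ldots,\beta_n)$, $n\geq2$, be given, with
\[
\beta_1<\cdots<\beta_n .
\]
How many different distributions, or {\it populations}, are needed in order
to find independent integrable random variables $X_1,\ldots,X_n$ whose order
statistics satisfy
\[
\E X_{j:n}=\beta_j,\qquad 1\leq j\leq n\,?
\]
We call such a sample a {\it representation} of $\beta$, and we write
$r(\beta)$ for the least possible number of populations. The constants
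$X_j=\beta_j$ show that $r(\beta)\leq n$. Throughout, $\beta$ is strictly
increasing and
\[
d_j:=\beta_{j+1}-\beta_j\ \ (1\leq j\leq n-1),\qquad
q_j:=\frac{d_j^2}{d_{j-1}d_{j+1}}\ \ (2\leq j\leq n-2).
\]

The closest earlier work is Okolewski and Papadatos (2022), who
characterized the case $r(\beta)=1$ through binomial mixtures and Hankel
matrices; see also Kadane (1971) and Mallows (1973). In particular, they
showed that one population always suffices for $n\leq3$, and that it
suffices for $n=4$ exactly when $q_2\leq9/4$. The literature on
heterogeneous samples and outlier models, e.g.\ Sen (1970), David and
Nagaraja (2003), Balakrishnan (2007), and Tokarev and Borovkov (2009),
starts from the distributions and computes or compares the order statistics.
We know of no treatment of the inverse question with a limited number of
populations greater than one.

Theorem \ref{th.w} gives sharp two-sided bounds for $r(\beta)$.
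Theorem \ref{th.out} shows that $m\geq3$ identically distributed variables,
among $n\geq4$, force $\min_jq_j\leq1+(m+1)/\lfloor m^2/4\rfloor$, whatever
the others are. Theorem \ref{th.max} shows that the largest value of
$r(\beta)$ is $n-2$ and describes all sequences attaining it. This
determines $r(\beta)$ completely for $n\leq5$. For $n\geq6$ we do not have a
formula for the intermediate values.

\section{Binomial mixtures and the number of populations}

We begin with necessary conditions. Fix a representation of $\beta$, with
distribution functions $F_1,\ldots,F_n$, and put
\[
S(x):=\#\{i:X_i\leq x\},\qquad P_x(j):=\Pr(S(x)=j).
\]
Since $S(x)=j$ means that $X_{j:n}\leq x<X_{j+1:n}$, Tonelli's theorem gives
\begin{equation}\label{eq.sp}
d_j=\int_{-\infty}^{\infty}P_x(j)\,dx,\qquad 1\leq j\leq n-1.
\end{equation}
For one population this is the formula of Pearson (1902).

We write $\iv{a,b}:=\{a,a+1,\ldots,b\}$ and
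$\pi_{j,N}(p):=\binom Nj p^j(1-p)^{N-j}$, with $\pi_{j,N}=0$ for
$j\notin\iv{0,N}$. The {\it odds} of $p$ are $p/(1-p)\in[0,\infty]$. Note
that the support of $S(x)$ is $\iv{a,b}$ with $a=\#\{i:F_i(x)=1\}$ and
$b=\#\{i:F_i(x)>0\}$. The first lemma records a standard randomization of
Bernoulli trials.

\begin{lem}\label{lem.mix}
Let $S$ be a sum of independent Bernoulli variables with parameters
$p_1\geq\cdots\geq p_n$. Let $p\in[0,1]$ and $0\leq a\leq b\leq n$ be such
that $p_i\geq p$ for $i\leq b$ and $p_i\leq p$ for $i>a$. Then the law of
$S$ is a finite mixture of the laws
\[
a'+\Bin(b'-a',p),\qquad a'\leq a,\quad b'\geq b.
\]
If $0<p<1$, the component whose range $\iv{a',b'}$ is the whole support of
$S$ has positive weight.
\end{lem}

\begin{proof}
For $i\leq a$, the $i$th variable is a mixture of a Bernoulli$(p)$ variable
and the constant $1$. For $i>b$ it is a mixture of a Bernoulli$(p)$ variable
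and the constant $0$. The others are Bernoulli$(p)$. Condition on the
choices made, and let $a'$ and $n-b'$ be the numbers of constants $1$ and
$0$. If $0<p<1$, the variables that choose Bernoulli$(p)$ with positive
probability are exactly the non-degenerate ones, which gives the last claim.
\end{proof}

\begin{defi}
Let $0\leq a\leq b\leq n$. We call $\iv{a,b}$ a {\it binomial window} of
$\beta$ if there is a measure $\mu$ on $[0,1]$, not necessarily finite, with
\[
d_j=\int\pi_{j-a,b-a}\,d\mu\qquad\text{for all }j\in\iv{a,b}\cap\iv{1,n-1}.
\]
We denote by $w(\beta)$ the least number of binomial windows covering
$\iv{0,n}$.
\end{defi}

The identity
\[
\binom Nj t^j=Nt^N\int_t^\infty\binom{N-1}{j}u^j\,\frac{du}{u^{N+1}},
\qquad 0\leq j\leq N-1,\quad 0<t<\infty,
\]
shows that the vector $(\pi_{j,N}(p))_j$ with its last entry deleted is a
nonnegative mixture of binomial vectors of order $N-1$. This is trivially
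true for $p=0,1$ as well, and by symmetry it holds for deletion of the first
entry. Consequently, {\it every subinterval of a binomial window is a
binomial window}.

Suppose now that the representation has $k$ populations, used
$n_1,\ldots,n_k$ times, and that no subset sum $\sum_{i\in J}n_i$ lies
strictly between $a$ and $b$, where $a<b$. Fix $x$ and list the variables
population by population, in decreasing order of $F_i(x)$. The positions
$a+1,\ldots,b$ then belong to a single population. Lemma \ref{lem.mix}
applies, with $p$ the value of its distribution function at $x$. Deleting
entries as above, we see that the restriction of $P_x$ to $\iv{a,b}$ is a
nonnegative mixture of the vectors $(\pi_{j-a,b-a})_j$. Integrating over $x$
by (\ref{eq.sp}), we obtain

\begin{prop}\label{prop.win}
If $\beta$ has a representation with multiplicities $n_1,\ldots,n_k$, and no
subset sum of these lies strictly between $a$ and $b$, then $\iv{a,b}$ is a
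binomial window. If the distribution functions of the populations are
ordered, $G_1\geq\cdots\geq G_k$, only the sums $n_1+\cdots+n_i$ have to be
excluded.
\end{prop}

\begin{rem}
Whether $\iv{a,b}$ is a binomial window is a truncated moment problem. For
$\iv{0,n}$ it is the problem solved by Okolewski and Papadatos (2022). For
$0<a<b<n$ it is the classical problem on $[0,1]$; see Karlin and Studden
(1966). Since subintervals of windows are windows, $w(\beta)$ is found by
repeatedly taking the longest window that starts at the first uncovered
index.
\end{rem}

In the opposite direction we use populations with non-overlapping supports.
Let $r^*(\beta)\geq r(\beta)$ be the least number of stochastically ordered
populations in a representation of $\beta$.

\begin{lem}\label{lem.stack}
Let $0=a_0<a_1<\cdots<a_k=n$ and $n_i=a_i-a_{i-1}$. Suppose that measures
$\mu_1,\ldots,\mu_k$ on $(0,1)$ satisfy
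\begin{equation}\label{eq.stack}
\sum_{i=1}^k\int\pi_{j-a_{i-1},n_i}\,d\mu_i\leq d_j,\qquad 1\leq j\leq n-1,
\end{equation}
with equality for $j\notin\{a_1,\ldots,a_{k-1}\}$. Then $r^*(\beta)\leq k$.
\end{lem}

\begin{proof}
By (\ref{eq.stack}), $\mu_i$ is finite on compact subsets of $(0,1)$. Hence
$\mu_i=dQ_i$ for a quantile function $Q_i$, determined up to an additive
constant. Taking $j=a_{i-1}$ and $j=a_i$ shows that $Q_i$ is bounded below
if $i>1$ and bounded above if $i<k$. Taking $j=1$ and $j=n-1$ shows that
$Q_1$ is integrable at $0$ and $Q_k$ at $1$. Choose the constants so that
$Q_{i+1}(0+)-Q_i(1-)$ equals the difference between the two sides of
(\ref{eq.stack}) at $j=a_i$, and take $n_i$ independent variables with
quantile function $Q_i$ and distribution function $G_i$.

On the set $\{x:0<G_i(x)<1\}$ we have $S(x)\sim a_{i-1}+\Bin(n_i,G_i(x))$,
and $G_i$ carries Lebesgue measure on this set to $\mu_i$. In the gap
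between the $i$th and the $(i+1)$th supports, $S(x)=a_i$. By (\ref{eq.sp})
the expected spacings are $d_1,\ldots,d_{n-1}$, and a common shift gives
$\beta$.
\end{proof}

We refer to the intervals $\iv{a_{i-1},a_i}$ as {\it blocks}, of size $n_i$.
A block of size one may always be given the zero measure.

\begin{theo}\label{th.w}
For every strictly increasing $\beta$, with $w=w(\beta)$,
\[
\log_2(w+1)\leq r(\beta)\leq 2w-1,\qquad w\leq r^*(\beta)\leq 2w-1 .
\]
For every $k\geq1$ there is a sequence with $r(\beta)=k$ and $w=2^k-1$, and
a sequence with $w=k$ and $r(\beta)=2k-1$.
\end{theo}

\begin{proof}
With $k$ populations there are at most $2^k$ subset sums, including $0$ and
$n$, and there are $k+1$ partial sums. Proposition \ref{prop.win} gives both
lower bounds.

For the upper bounds, shrink the $w$ covering windows so that they become
disjoint: $\iv{0,b_1},\iv{b_1+1,b_2},\ldots,\iv{b_{w-1}+1,n}$. Use as blocks
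those having at least two points, with their measures restricted to $(0,1)$,
together with the $w-1$ intervals $\iv{b_i,b_i+1}$. Removing atoms at $0$
and $1$ affects only the two end indices of a window, so
Lemma \ref{lem.stack} gives $r^*(\beta)\leq2w-1$.

Attainment is trivial for $k=1$, so let $k\geq2$. Take $n_i=2^i$,
$1\leq i\leq k$, so that $n=2^{k+1}-2$ and each even $j\in\iv{2,n-2}$ equals
$\sum_{i\in J(j)}n_i$ for a unique set $J(j)$. Let $T>1$, and let
$\Delta_2,\Delta_4,\ldots,\Delta_{n-2}$ be consecutive half-open intervals.
On $\Delta_j$ let $G_i$ have odds $T^{j+1}$ if $i\in J(j)$, and $T^{j-1}$
otherwise. Put $G_i=0$ to the left and $G_i=1$ to the right of all these
intervals. The $G_i$ are nondecreasing. On $\Delta_j$, exactly $j$ variables
have odds $T^{j+1}$, so that, as $T\to\infty$,
\[
P_x(i)/P_x(j)\asymp T^{\,j(i-j)-|i-j|}.
\]
Choose the length of $\Delta_j$ so that it contributes $T^{j^2/2}$ to $d_j$.
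Its contribution to $d_i$ is then of order $T^{\,i^2/2-(i-j)^2/2-|i-j|}$.
Thus $d_i\asymp T^{i^2/2}$ for even $i$ and $d_i\asymp T^{(i^2-3)/2}$ for
odd $i$, whence $q_j\asymp T^2$ for even $j$.

On the other hand, if a binomial window $\iv{a,b}$ contains $j-1$ and $j+1$,
the Cauchy--Schwarz inequality gives
\[
q_j\leq\frac{(j-a+1)(b-j+1)}{(j-a)(b-j)}\leq4 .
\]
For large $T$, therefore, no window contains two odd indices, and
$w\geq n/2=2^k-1$. Since $r(\beta)\leq k$, the lower bound is attained.

Finally, take $n=2k+1$ and any sequence with all $q_j>4$. Each of the $k$
intervals $\iv{0,2},\iv{3,4},\ldots,\iv{n-4,n-3},\iv{n-2,n}$ involves only
two spacings and is a window. Theorem \ref{th.max} below, whose proof does
not use the present theorem, gives $r(\beta)=2k-1$. Hence $w=k$.
\end{proof}

In the first of these examples fewer than $\log_2n$ populations suffice,
while any stochastically ordered representation needs at least $n/2$.
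Crossing distribution functions can thus save exponentially many
populations, and windows alone cannot determine the largest value of
$r(\beta)$.

\section{An inequality for samples with arbitrary outliers}

Fix an integer $m\geq2$ and set
\[
l:=\lfloor m/2\rfloor,\qquad h:=\lceil m/2\rceil,\qquad
c_m:=\frac{(l+1)(h+1)}{lh}=1+\frac{m+1}{\lfloor m^2/4\rfloor},\qquad
\tau:=c_m^{-1/2}.
\]
Thus $c_2=4$, $c_3=3$, $c_4=9/4$ and $c_5=2$. For an identically distributed
sample of size $m\geq4$, the Cauchy--Schwarz inequality gives $q_l\leq c_m$,
which is Newton's inequality reversed. We shall prove that this bound
survives, at some index, when arbitrary independent variables are added.

For $0<s<\infty$ and a distribution $P$ on the integers, define the linear
functional
\[
H_{j,s}(P):=sP(j-1)+s^{-1}P(j+1)-2\tau P(j).
\]
Let $P$ be a shifted binomial law with range $\iv{a',b'}$ and odds
$sv\in(0,\infty)$. If $j\notin\iv{a',b'}$, then $H_{j,s}(P)\geq0$.
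Otherwise, with $A=j-a'$ and $B=b'-j$,
\begin{equation}\label{eq.phi}
H_{j,s}(P)=P(j)\big[\varphi(A,B,v)-2\tau\big],\qquad
\varphi(A,B,v):=\frac{A}{(B+1)v}+\frac{Bv}{A+1}.
\end{equation}
Observe that $\varphi(A,B,v)=\varphi(B,A,1/v)$.

\begin{lem}\label{lem.phi}
For integers $A,B\geq0$ we have $\varphi(A,B,v)\geq2\tau$ in each of the
following cases.

\noindent{\rm(a)} $v=1$ and $A\geq h$. The inequality is strict if $A>h$.

\noindent{\rm(b)} $v=\tau$ and $A\geq l$. It is strict if $A>l$ or if $m$ is
even.

\noindent{\rm(c)} $A+B=m$ and $\tau\leq v\leq1/\tau$.
\end{lem}

\begin{proof}
Put $D=B-A$. Part (a) follows from $h/(h+1)\geq\tau$ and
\[
\varphi(A,B,1)=\frac{2A}{A+1}+\frac{D(D+1)}{(A+1)(B+1)}.
\]
Clearing denominators, $\varphi(A,B,\tau)\geq2\tau$ is equivalent to
\[
c_mA(A+1)\geq(A+1)(A+2)-D(D-1).
\]
Now $c_m\geq1+2/l$, strictly for even $m$. It therefore suffices that
\begin{equation}\label{eq.suff}
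l\,D(D-1)\geq2(A+1)(l-A).
\end{equation}
This is obvious for $A\geq l$, and (b) follows, including strictness.

In (c) we may assume, by symmetry, that $A\leq l$. If $A=l$, then $B=h$, and
the arithmetic--geometric mean inequality applies. If $A<l$, then
$B\geq h+1$ and $A(A+1)/(B(B+1))\leq\tau^2$. Hence $\varphi(A,B,v)$ is
nondecreasing for $v\geq\tau$, and only $v=\tau$ has to be checked. Here
(\ref{eq.suff}) holds because $D\geq2(l-A)\geq2$ and $l\geq A+1$.
\end{proof}

Return to a representation of $\beta$. Let $t_i(x)$ be the odds of $F_i(x)$,
and put
\[
k_s(x):=\#\{i:t_i(x)>s\}.
\]
We say that $x$ is a {\it witness} for $(j,s)$ if $H_{j,s}(P_x)<0$.

\begin{lem}\label{lem.wit}
Let $x$ be a witness for $(j,s)$. Then:

\noindent{\rm(i)} $|k_s(x)-j|<h$;

\noindent{\rm(ii)} $k_{s\tau}(x)>j-l$ and $k_{s/\tau}(x)<j+l$;

\noindent{\rm(iii)} if $m$ of the variables have the same odds $t(x)$, then
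$t(x)<s\tau$ or $t(x)>s/\tau$.
\end{lem}

\begin{proof}
If an assertion fails, we write $P_x$ as a mixture of laws with
$H_{j,s}\geq0$, which is a contradiction.

For (i), use Lemma \ref{lem.mix} with $p$ of odds $s$ and $a=b=k_s(x)$. If
$k_s(x)\leq j-h$, every component containing $j$ has $A\geq h$ in
(\ref{eq.phi}). If $k_s(x)\geq j+h$, it has $B\geq h$. In both cases
Lemma \ref{lem.phi}(a) applies.

For (ii), use Lemma \ref{lem.mix} in the same way with odds $s\tau$,
respectively $s/\tau$. A failure gives $v=\tau$ and $A\geq l$, respectively
$v=1/\tau$ and $B\geq l$, and Lemma \ref{lem.phi}(b) applies.

For (iii), condition on the other $n-m$ variables and use
Lemma \ref{lem.phi}(c).
\end{proof}

Suppose now that $m$ specified variables are identically distributed, with
odds $t(x)$. Since every $t_i$ is nondecreasing,
\begin{equation}\label{eq.jump}
t(x)<s<t(x')\quad\Longrightarrow\quad k_s(x')-k_s(x)\geq m .
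\end{equation}
Put $\rho_j:=d_{j+1}/d_j$ for $1\leq j\leq n-2$, so that
$q_j=\rho_{j-1}/\rho_j$, and consider the statements
\begin{align*}
E_j:&\quad\text{there is an $x$ with } t(x)<\rho_j\text{ and }
k_{\rho_j}(x)\geq j-l+1;\\
L_j:&\quad\text{there is an $x$ with } t(x)>\rho_j\text{ and }
k_{\rho_j}(x)\leq j+l .
\end{align*}

\begin{lem}\label{lem.prop}
{\rm(i)} $E_j$ and $L_j$ cannot both hold.

\noindent{\rm(ii)} If $2\leq j\leq n-2$ and $q_j>c_m$, then $L_{j-1}$ or
$E_j$ holds.
\end{lem}

\begin{proof}
Part (i) follows from (\ref{eq.jump}), because $2l-1<m$.

For (ii), the interval $I=[\rho_j/\tau,\,\tau\rho_{j-1}]$ has positive
length. By (\ref{eq.sp}),
\begin{equation}\label{eq.int}
\int H_{j,s}(P_x)\,dx
=d_j\Big(\frac{s}{\rho_{j-1}}+\frac{\rho_j}{s}-2\tau\Big).
\end{equation}
For $s\in I$, both fractions are at most $\tau$ and at least one is smaller.
Hence $(j,s)$ has a witness for every $s\in I$. By Lemma \ref{lem.wit}(iii),
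each witness is either {\it early}, $t(x)<s\tau$, or {\it late},
$t(x)>s/\tau$.

No $(j,s)$ has both an early witness $x$ and a late witness $x'$. Indeed,
Lemma \ref{lem.wit}(i) would give $k_s(x')-k_s(x)\leq2h-2<m$, contrary to
(\ref{eq.jump}). The set of $s\in I$ having an early witness is open in $I$,
since the same $x$ serves for nearby $s$. The same is true for late
witnesses. As $I$ is connected, one of these two sets is all of $I$.

In the early case take $s=\rho_j/\tau$, and Lemma \ref{lem.wit}(ii) gives
$E_j$. In the late case take $s=\tau\rho_{j-1}$, and it gives $L_{j-1}$.
\end{proof}

\begin{theo}\label{th.out}
Let $n\geq4$ and $3\leq m\leq n$. Suppose that $\beta_1<\cdots<\beta_n$ are
the expected order statistics of independent integrable variables, $m$ of
which are identically distributed. Then, for some $j\in\iv{2,n-2}$,
\begin{equation}\label{eq.main}
(\beta_{j+1}-\beta_j)^2\leq
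c_m\,(\beta_j-\beta_{j-1})(\beta_{j+2}-\beta_{j+1}).
\end{equation}
The constant $c_m$ is the best possible for every such $m$ and $n$.
\end{theo}

\begin{proof}
Each of $L_1$ and $E_{n-2}$ implies $m\leq l+1$, which is false for
$m\geq3$. Suppose that all $q_j>c_m$. Since $L_1$ fails,
Lemma \ref{lem.prop} gives $E_2$. Then $L_2$ fails, which gives $E_3$, and
so on up to $E_{n-2}$. This is a contradiction.

For sharpness take $\{0,1\}$-valued variables for which the odds of the
value $0$ are $1$ ($m$ times) and $T^{-1},\ldots,T^{-(n-m)}$. By
(\ref{eq.sp}), $d_j$ is proportional to the coefficient of $z^j$ in
$(1+z)^m\prod_{i=1}^{n-m}(1+T^{-i}z)$. As $T\to\infty$, we get
$q_j\to1+(m+1)/(j(m-j))\geq c_m$ for $j<m$, and $q_j\to\infty$ for
$j\geq m$.
\end{proof}

\begin{rem}
For $m=4$, (\ref{eq.main}) is precisely the criterion in Example 1 of
Okolewski and Papadatos (2022). Thus, {\it if four of the variables are
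identically distributed, then some four consecutive terms of $\beta$ are the
expected order statistics of a sample of size four from one population.}

Five consecutive terms cannot be guaranteed, however large $m$ is. Take $m$
variables equal to $0$ and $m-1$ variables with values $-1$ and
$\lambda=T^{-m(m+1)/2}$, the odds of $-1$ being $T^{-1},\ldots,T^{-(m-1)}$.
The spacings are proportional to the coefficients of
$(1+\lambda z^m)\prod_{i<m}(1+T^{-i}z)$, so $q_j\to\infty$ for every
$j\neq m$. Five terms from one population would need two adjacent values
$q_j\leq2$.
\end{rem}

\begin{rem}
If $m\geq2$ and all $q_j>c_{m+1}$, Theorem \ref{th.out} gives
$r(\beta)\geq n/m$. For $n=km$, equality holds when the spacings are the
coefficients of $z,\ldots,z^{n-1}$ in $\prod_{i=1}^k(1+T^{-i}z)^m$ and $T$
is large.
\end{rem}

\section{A characterization of the sequences requiring $n-2$ populations}

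Theorem \ref{th.out} has no counterpart for $m=2$: we shall see that an
identically distributed pair can be placed at each end of any sequence. The
next lemma controls the ends. Its proof, which has to cover the cases of
equality, is given in the appendix. From now on, the members of a {\it pair}
or a {\it triple} are understood to be identically distributed.

\begin{lem}\label{lem.end}
{\rm(i)} Let $n\geq6$ and $q_3\geq4$. In any representation there is an $x$
with $k_{\rho_3}(x)\geq3$ at which no two disjoint pairs both have odds at
least $\rho_3$.

\noindent{\rm(ii)} Let $n=5$ and $q_2\geq3$. If a representation consists of
a triple and a pair, then $E_2$ holds for the triple.
\end{lem}

\begin{theo}\label{th.max}
For $n\geq3$, every $\beta_1<\cdots<\beta_n$ satisfies $r(\beta)\leq n-2$.
For $n\geq4$, equality holds if and only if

\noindent{\rm(i)} $n=4$ and $q_2>9/4$; or

\noindent{\rm(ii)} $n=5$ and $q_2,q_3\geq3$; or

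\noindent{\rm(iii)} $n\geq6$ and
\[
q_2,\,q_{n-2}>3,\qquad q_3,\,q_{n-3}\geq4,\qquad
q_j>4\ \text{ for }4\leq j\leq n-4 .
\]
\end{theo}

\begin{proof}
In Lemma \ref{lem.stack}, a point mass with odds $u$ on a block of size $N$
contributes $\lambda\binom Ni u^i$ to the $i$th index of the block,
$0\leq i\leq N$, where $\lambda,u>0$ are arbitrary. We use three such blocks
and their mirror images.
\begin{itemize}
\item The block $\iv{0,2}$ can produce $d_1$ while contributing $d_1u/2$ to
$d_2$. This contribution can be made arbitrarily small.
\item The block $\iv{0,3}$ can produce $d_1$ and $d_2$. For $n=3$ this
proves the bound. For $n\geq4$ it then contributes $q_2d_3/3$ to $d_3$.
\item The block $\iv{j-1,j+1}$, with $u=(d_{j+1}/d_{j-1})^{1/2}$, can
produce $d_j$ while contributing the fraction $\sqrt{q_j}/2$ of each of
$d_{j-1}$ and $d_{j+1}$.
\end{itemize}
For $n\geq4$, the blocks $\iv{0,2}$ and $\iv{n-2,n}$, with $n-4$ blocks of
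size one between them, give $r(\beta)\leq n-2$. Part (i) now follows from
the criterion for $r(\beta)=1$ quoted in the introduction.

{\it Necessity in} (ii) {\it and} (iii). If the condition on $q_2$ fails,
replace $\iv{0,2}$ and $\iv{2,3}$ by $\iv{0,3}$, and proceed symmetrically
for $q_{n-2}$. If the condition on some $q_j$ with $3\leq j\leq n-3$ fails,
replace two blocks of size one by $\iv{j-1,j+1}$. The new block touches a
remaining end block only when $n=5$, or when $n\geq6$ and $j\in\{3,n-3\}$.
In exactly these cases the failure is a strict inequality, which leaves room
for the small contribution of the end block. Hence $r(\beta)\leq n-3$.

{\it Sufficiency.} Changing the signs of all variables reverses the spacings
and replaces the odds by the reciprocals of their left limits. The
inequalities on odds in $E_j$ are strict, so they pass from a left limit to
nearby points. Therefore $E_j$ for the reflected sample implies $L_{n-1-j}$
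for the original one.

Let $n=5$ and $q_2,q_3\geq3$, and suppose that two populations suffice. By
Theorem \ref{th.out} no four variables are identically distributed, so the
sample consists of a triple and a pair. Lemma \ref{lem.end}(ii), applied to
the sample and to its reflection, gives $E_2$ and $L_2$ for the triple. This
contradicts Lemma \ref{lem.prop}(i).

Now assume (iii), and suppose that $n-3$ populations suffice. All $q_j$
exceed $c_3=3$, so by Theorem \ref{th.out} there is no triple. Hence there
are three disjoint pairs. At the point $x$ of Lemma \ref{lem.end}(i), two of
them have odds less than $\rho_3$, while $k_{\rho_3}(x)\geq3$. This is
impossible for $n=6$. For $n\geq7$ it says that $E_3$ (with $m=2$) holds for
two of the three pairs. By reflection, $L_{n-4}$ holds for two of them. Some
pair therefore satisfies both. Since $q_j>c_2$ for $4\leq j\leq n-4$,
Lemma \ref{lem.prop} leads from $E_3$ to $E_{n-4}$, which is incompatible
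with $L_{n-4}$.
\end{proof}

\begin{rem}
The condition that all $q_j\geq4$ is the sufficient condition of Hutchinson
(1923) for $\sum_jd_jz^j$ to have only real zeros. Apart from the two end
constants and the cases of equality, Theorem \ref{th.max} shows that the
same condition singles out the sequences that are hardest to represent. For
instance, the spacings $d_j=3^{j(n-j)}$ have $q_j=9$ and require $n-2$
populations.
\end{rem}

\begin{exam}
(Five numbers.) By Example 2 of Okolewski and Papadatos (2022), $r(\beta)=1$
if and only if $q_2,q_3<2$ or $q_2=q_3=2$. By Theorem \ref{th.max},
$r(\beta)=3$ if and only if $q_2,q_3\geq3$. In all remaining cases
$r(\beta)=2$. Thus $(0,1,3,5,6)$, $(0,2,7,12,14)$ and $(0,1,4,7,8)$ require
one, two and three populations, respectively.
\end{exam}

We close with a bound that can be read directly from the sequence. It shows
that a linear number of populations is also needed in typical cases.

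\begin{prop}\label{prop.peak}
For every strictly increasing $\beta$,
\[
r(\beta)\geq1+\#\{j\in\iv{2,n-2}:d_j>d_{j-1}+d_{j+1}\}.
\]
\end{prop}

\begin{proof}
Take $m=2$ and $s=1$, so that $2\tau=h=1$. If $d_j>d_{j-1}+d_{j+1}$, then
$(j,1)$ has a witness $x$ by (\ref{eq.sp}), and Lemma \ref{lem.wit}(i) gives
$k_1(x)=j$. With $k$ populations, the function $k_1$ takes at most $k-1$
values other than $0$ and $n$.
\end{proof}

\begin{exam}
(A random sequence.) Let $\beta$ be an ordered sample of size $n$ from the
uniform distribution. Its spacings are proportional to independent standard
exponential variables, so $d_j>d_{j-1}+d_{j+1}$ has probability $1/4$. These
events are independent for indices at least three apart. By Chebyshev's
inequality and Proposition \ref{prop.peak},
$\Pr\big(r(\beta)\geq(1/4-\varepsilon)n\big)\to1$ for every $\varepsilon>0$.
\end{exam}

\appendix
\section{Proof of Lemma \ref{lem.end}}

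Take $(m,j)=(2,3)$ in part (i) and $(m,j)=(3,2)$ in part (ii). Put
$s=\rho_j/\tau$ and $H=H_{j,s}$. Since $q_j\geq c_m$, the integral
(\ref{eq.int}) is nonpositive. As $H(P_x)$ is right-continuous in $x$,
either $(j,s)$ has a witness or $H(P_x)=0$ for every $x$.

\medskip\noindent
(i) Here $s=2\rho_3$ and $H(P)=sP(2)+s^{-1}P(4)-P(3)$. If $x$ is a witness,
Lemma \ref{lem.wit}(i) gives $k_s(x)=3$, and so $k_{\rho_3}(x)\geq3$. By
Lemma \ref{lem.wit}(iii), a pair with odds at least $\rho_3=s/2$ is counted
in $k_s(x)$. There cannot be two disjoint such pairs.

Suppose instead that $H(P_x)\equiv0$. Since $d_2>0$, we can choose $x$ with
$P_x(2)>0$. If possible, choose it so that $P_x(1)>0$ as well. From
$H(P_x)=0$ we get $P_x(3)>0$. If $k_{s/2}(x)\leq2$, then Lemma \ref{lem.mix}
with odds $s/2$ and the strict form of Lemma \ref{lem.phi}(b) give
$H(P_x)>0$. Hence $k_{\rho_3}(x)\geq3$.

Consider a pair with odds $sv$ at $x$, where $1/2\leq v\leq2$, and condition
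on the other variables. By Lemma \ref{lem.phi}(c), all components have
$H\geq0$, so all those of positive weight have $H=0$. One of these contains
the index $2$. The range $\iv{0,2}$ would give $H>0$. The range $\iv{1,3}$
forces $\varphi(2,0,v)=1$, that is, $v=2$. The range $\iv{2,4}$ forces
$\varphi(1,1,v)=1$, that is, $v=1$. Thus every pair with odds at least $s/2$
has odds at least $s$.

Suppose that there are two disjoint such pairs. Apply Lemma \ref{lem.mix}
with odds $s$ and $a=b=\#\{i:t_i(x)\geq s\}\geq4$. Every component
containing $3$ has $B\geq1$, so all components have $H\geq0$ by
Lemma \ref{lem.phi}(a). The component of full range has $A\geq1$ too, and
$H=0$ forces $A=B=1$. The support of $P_x$ is therefore $\iv{2,4}$. In
particular $P_x(1)=0$, and only the members of the two pairs have
$F_i(x)>0$.

Since $d_1>0$, there is a $y$ with $P_y(1)>0$, and necessarily $y<x$. Some
variable has $F_i(y)>0$. It belongs to one of the two pairs, so at least two
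variables have $F_i(y)>0$. Hence $P_y(2)>0$, which contradicts the choice of
$x$.

\medskip\noindent
(ii) Here $l=1$, $\tau=3^{-1/2}$ and $s\tau=\rho_2$. Let $t(x)$ be the odds
of the triple. We need an $x$ with $t(x)<s\tau$ and $k_{s\tau}(x)\geq2$. If
$x$ is a witness, Lemma \ref{lem.wit}(ii) gives $k_{s\tau}(x)\geq2$ and
$k_{s/\tau}(x)\leq2$. The latter excludes $t(x)>s/\tau$, so $t(x)<s\tau$ by
Lemma \ref{lem.wit}(iii).

Suppose instead that $H(P_x)\equiv0$, and choose $x$ with $P_x(4)>0$. The
endpoints of the support of $P_x$ lie in $\{0,2,3,5\}$, so this support
contains $\iv{3,5}$. Then $H(P_x)=0$ gives $P_x(2)>0$. We show that each of
the three unwanted possibilities implies $H(P_x)>0$.

If $t(x)>s/\tau$, use Lemma \ref{lem.mix} with odds $s/\tau$ and
$a=b=k_{s/\tau}(x)\geq3$. Every component containing $2$ has $B\geq1$, and
the one of full range has $B=3$. Apply Lemma \ref{lem.phi}(b).

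If $s\tau\leq t(x)\leq s/\tau$, condition on the pair. All components have
$H\geq0$ by Lemma \ref{lem.phi}(c). The one with range $\iv{2,5}$ has
positive weight, and $\varphi(0,3,v)=3v>2\tau$.

If $k_{s\tau}(x)\leq1$, then $k_{s\tau}(x)=0$, because every variable
belongs to the pair or the triple. Lemma \ref{lem.mix} with odds $s\tau$ and
$a=b=0$ gives $A=2$ in every component containing $2$, and
Lemma \ref{lem.phi}(b) is strict.

Hence $t(x)<s\tau$ and $k_{s\tau}(x)\geq2$, as required. \qed

\begin{thebibliography}{99}

\bibitem{Bal} {\sc Balakrishnan, N.} (2007). Permanents, order statistics,
outliers, and robustness. {\it Rev.\ Mat.\ Complut.}, {\bf 20}, 7--107.

\bibitem{DN} {\sc David, H.A.; Nagaraja, H.N.} (2003). {\it Order
Statistics} (3rd ed.). Wiley, Hoboken.

\bibitem{Hut} {\sc Hutchinson, J.I.} (1923). On a remarkable class of entire
functions. {\it Trans.\ Amer.\ Math.\ Soc.}, {\bf 25}, 325--332.

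\bibitem{Kad} {\sc Kadane, J.B.} (1971). A moment problem for order
statistics. {\it Ann.\ Math.\ Statist.}, {\bf 42}, 745--751.

\bibitem{KS} {\sc Karlin, S.; Studden, W.} (1966). {\it Tchebycheff Systems:
With Applications in Analysis and Statistics}. Interscience, New York.

\bibitem{Mal} {\sc Mallows, C.L.} (1973). Bounds on distribution functions
in terms of expectations of order-statistics. {\it Ann.\ Probab.}, {\bf 1},
297--303.

\bibitem{OP} {\sc Okolewski, A.; Papadatos, N.} (2022). Finite sequences
representing expected order statistics. arXiv preprint, April 2022.

\bibitem{Pea} {\sc Pearson, K.} (1902). Note on Francis Galton's problem.
{\it Biometrika}, {\bf 1}, 390--399.

\bibitem{Sen} {\sc Sen, P.K.} (1970). A note on order statistics for
heterogeneous distributions. {\it Ann.\ Math.\ Statist.}, {\bf 41},
2137--2139.

\bibitem{TB} {\sc Tokarev, D.V.; Borovkov, K.A.} (2009). On the expectations
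of maxima of sets of independent random variables. arXiv:0906.2270.

\end{thebibliography}
\end{document}
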